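# Chinese Postman Problems with Service Options and Non-Required Streets: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Chinese postman problems in which each street has a finite list of service modes and positive linear deadheading costs. A mode prescribes a number of passes in each direction. We determine the complexity of the problem for every set of street types that includes a non-required type. Either the streets can be optimized independently, or the problem is a convex-cost flow problem, or it is a T-join problem, or it is NP-hard to approximate within some constant factor greater than 1. The same classification holds when all streets are required, provided that the cheapest modes of some type have at most two net flows, or that no mode has more than two passes. Within this model, and unless P = NP, every polynomial extension of the undirected problem reduces street by street to the problem with zigzagging option. A classification without any proviso would have to decide Tutte's 5-flow conjecture, again unless P = NP.

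*Key words:* postman problems, zigzagging, service modes, complexity dichotomy

## 1 Introduction

A postman can often serve a street in more than one way. In the postman problems of Irnich (2005), the two sides of a street may be served in one zigzag pass or in two ordinary passes. Irnich (2008a) reduced the *undirected Chinese postman problem with zigzagging option* (UCPPZ) to a T-join problem. This added a polynomial case to the undirected and directed problems of Edmonds and Johnson (1973). He also remarked that the other extensions studied until then were hard. The best-known examples are the mixed problem (Papadimitriou, 1976) and the windy problem (Guan, 1984). Since practical models allow further service modes (Irnich, 2008b), we ask which options keep the problem polynomial.

A *street type* consists of deadheading costs $c^+$ and $c^-$ for the two directions and a finite nonempty list of *modes* $(p_i,q_i,c_i)$. Mode $i$ serves the street by $p_i\in\mathbb Z_+$ forward and $q_i\in\mathbb Z_+$ backward passes at total cost $c_i\in\mathbb Q_+$. Its *net flow* is $z_i=p_i-q_i$. Deadheading costs are positive rationals, except that a *one-way* type has $c^-=\infty$ and all $q_i=0$. Each type is either *required*, with $p_i+q_i\ge1$ for all $i$, or *non-required*, with the single mode $(0,0,0)$.

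Let $\Gamma$ be a finite or infinite set of types, at least one of them required. An instance of CPP($\Gamma$) is a loopless multigraph $G=(V,E)$ whose required edges form a connected subgraph. Each edge $e$ has a reference direction, an explicitly given type from $\Gamma$, and a positive integer length $\ell_e$ that multiplies its costs. We seek a mode for every edge and a closed walk containing the passes of these modes, at minimum total cost. All further passes are charged as deadheadings. A walk is represented by its numbers of passes.

Call a set of integers *narrow* if it has at most two elements or has the form $\{-l,0,l\}$. A type is narrow if the net flows of its cheapest modes form a narrow set. Every non-required type is narrow. So are the ordinary undirected, one-way and windy streets, and undirected streets with double service.

The paper makes two contributions. First, it classifies CPP($\Gamma$) whenever $\Gamma$ contains at least one narrow type, with no restriction on the other types. There are three explicit polynomial classes. Outside them, the problem is NP-hard and has no polynomial-time approximation scheme unless P = NP, even with unit lengths (Theorem 1). Second, it identifies all polynomial extensions of the undirected and the directed problem by street types, assuming P ≠ NP. For the undirected problem, the answer is essentially the UCPPZ.

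The hardness results cited above concern individual cost structures. So do those of Zaragoza Martínez (2003) on the extra cost of mixed tours, and those of Kochol (1998) and Chandrasekaran *et al.* (2025) on nowhere-zero flows. We borrow from valued constraint satisfaction the method of studying all cost functions expressible by gadgets (Cohen *et al.*, 2006; Thapper and Živný, 2016). The dichotomies of that area do not apply here, because our variables have an infinite domain and each occurs in exactly two conservation constraints. Boolean problems with the latter restriction are studied by Feder (2001) and Kazda *et al.* (2019).

Section 2 presents the polynomial classes, and Section 3 introduces gadgets and a common scheme for the reductions. Section 4 treats the case in which a gadget can force a nonzero flow. Section 5 analyzes the remaining case by modular flows, and Section 6 proves the dichotomy. Special cases and the limits of the result follow in Section 7, and Section 8 concludes.

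## 2 Circulations, T-joins, and the Polynomial Cases

The *profile* of a type is the function
$$g(z)=\min_i\{c_i+c^+(z-z_i)^++c^-(z_i-z)^+\},\qquad z\in\mathbb Z,$$
where $\infty\cdot0=0$. It is the least cost of serving the street with net flow $z$. Flows may be negative with respect to the reference directions.

**Proposition 1** *The optimal tour cost equals the minimum of $\sum_e\ell_eg_e(z_e)$ over all integer circulations $z$.*

**Proof:** The net flows of a tour form a circulation of no greater cost. Conversely, realize every value $z_e$ by a cheapest combination of a mode and deadheadings. The passes form a balanced directed multigraph. One of its components contains all required edges and has an Euler tour. The other components consist of deadheadings and can be dropped. ⋄

From now on, we subtract from each profile its minimum. Its zero set then consists of the net flows of the cheapest modes. The function $g(z)-c^+z$ is nonincreasing, and its minimizers form a half-line $[z_0,\infty)$.

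Let $\check g$ be the lower convex envelope of $g$. It is piecewise linear, with breakpoints among the $z_i$. For a one-way type, the left end of the domain counts as a breakpoint. We have $g=\check g$ at the breakpoints and for all large $|z|$.

We define three classes of sets $\Gamma$.

- **Zero class.** Every type has $g(0)=0$.
- **Convex class.** There is an integer $d\ge1$ such that, for every type, all breakpoints of $\check g$ lie in $d\mathbb Z$ and $g=\check g$ on $d\mathbb Z$.
- **Parity class.** There are an integer $a\ge1$ and a function $u:\mathbb Z\to\mathbb R_+$ with
$$u(-z)=u(z),\quad u(z+z')\le u(z)+u(z'),\quad u(a)=1,\quad u(2a)=0 \tag{1}$$
such that every type has finite values $g(0)$ and $g(a)=g(-a)$, and has some $\tau\in\{0,a\}$ with
$$g(\tau)=0,\qquad g(z)\ge g(a-\tau)\,u(z-\tau)\quad\text{for all }z\in\mathbb Z. \tag{2}$$

For $a=1$, the function $u$ is the indicator of the odd numbers. An example with $a=2$ is given by the profiles $\big||z|-2\big|$ and $|z|$, with $u(z)=\frac12\operatorname{dist}(z,4\mathbb Z)$.

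**Proposition 2** *If $\Gamma$ belongs to one of the three classes, then CPP($\Gamma$) is solvable in polynomial time.*

**Proof:** In the zero class, the zero circulation is optimal.

In the convex class, minimize $\sum_e\ell_e\check g_e(z_e)$ over real circulations. This is a minimum-cost flow problem with all breakpoints in $d\mathbb Z$. If it is feasible, we can compute an optimum in $(d\mathbb Z)^E$, where the envelopes agree with the profiles.

In the parity class, let $F=\{e:\tau_e=a\}$, let $T$ be the set of odd-degree nodes of $(V,F)$, and put $w_e=\ell_eg_e(a-\tau_e)$. As in Irnich (2008a), compute a $T$-join $J$ of minimum weight. The edge set $F\triangle J$ is even. Sending $a$ units along an Eulerian orientation of it gives a circulation of cost $w(J)$.

Now let $z$ be any integer circulation, and put $x_e=u(z_e-\tau_e)$. If $|W\cap T|$ is odd, then the cut $\delta(W)$ contains an odd number of edges of $F$. The signed sum of the numbers $z_e-\tau_e$ over this cut is therefore an odd multiple of $a$. By (1), $u$ has period $2a$, and subadditivity gives the blossom inequality $x(\delta(W))\ge1$. Edmonds and Johnson (1973) proved that, for $w\ge0$, the minimum of $w^\top x$ subject to these inequalities and $x\ge0$ is the minimum weight of a $T$-join. By (2), the cost of $z$ is at least $w^\top x\ge w(J)$. ⋄

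## 3 Gadgets and Reductions

### 3.1 Gadgets

A *gadget* is an instance with two distinct terminals $s,t$ whose required edges form a connected spanning subgraph. Its profile maps $z$ to the least cost of an integer flow of value $z$ from $s$ to $t$. Let $\mathcal F$ consist of all gadget profiles that are finite somewhere, normalized to minimum 0, and of their positive rational multiples. Each $f\in\mathcal F$ tends to infinity with $|z|$, and its finite values are multiples of one positive rational.

If $\Gamma$ has a non-required type, then two antiparallel edges of this type have profile $\min\{c^+,c^-\}|z|$. In that case we count $|z|$ among the non-required profiles.

A *labelled network* is a graph whose edges carry members of $\mathcal F$ or positive rational multiples of non-required profiles. The edges of the first kind must form a connected spanning subgraph. Replacing edges by gadgets and clearing denominators gives an instance of CPP($\Gamma$) with the same optimum, up to a positive factor and an additive constant.

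Hence the profile of a labelled network with two terminals belongs to $\mathcal F$ after normalization, if it is finite somewhere. Exchanging the terminals gives $f(-z)$, and series composition gives sums. Parallel composition gives
$$(f\,\square\,f')(z)=\min_y\{f(z-y)+f'(y)\},$$
where one of the two functions may be a non-required profile.

Let $\mathcal S$ be the family of zero sets of members of $\mathcal F$. These sets are finite and nonempty. For $S\in\mathcal S$, fix $f_S\in\mathcal F$ that vanishes on $S$ and exceeds 1 elsewhere. An *$S$-edge* is an edge labelled $f_S$. For a finite set $S$, we write $jS$ for the $j$-fold sum $S+\dots+S$, with $0S=\{0\}$. We also put $f^S(z)=\min_{y\in S}f(z-y)$.

The following rules hold for $S,S'\in\mathcal S$.

- **(R1)** The sets $-S$ and $S+S'$ belong to $\mathcal S$. So does $S\cap S'$ if it is nonempty.
- **(R2)** If $f\in\mathcal F$ is finite somewhere on $S$, then $\operatorname{argmin}_Sf\in\mathcal S$.
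- **(R3)** Let $f$ be a member of $\mathcal F$ or a non-required profile. For every rational $N>0$, there is an $f'\in\mathcal F$ with $f'\le f^S$ and with $f'(z)=f^S(z)$ whenever $f'(z)\le N$.
- **(R4)** If a non-required profile $\nu$ is finite somewhere on $S$, then $S'+\operatorname{argmin}_S\nu\in\mathcal S$.

Rule (R1) follows from the three compositions. For (R2), use $f+Mf_S$ with $M$ large. For (R3), use $f\,\square\,Nf_S$. For (R4), use $(Mf_S+\nu)\,\square\,f_{S'}$ with $M$ large, and note that its $S$-edge and $S'$-edge connect all three nodes. By (R3), we may treat $f^S$ as a member of $\mathcal F$ whenever only finitely many finite values, or the minimizers of a sum, matter.

An *atom* is an inclusion-minimal member of $\mathcal S$. Every member of $\mathcal S$ contains an atom. By (R1), it contains every atom that it meets. By (R2), every $f\in\mathcal F$ is constant on each atom $A$, and we denote this value by $f(A)$.

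### 3.2 Reductions from Exact Cover

We call $\Gamma$ *hard* if approximating CPP($\Gamma$) within some constant factor greater than 1 is NP-hard, even with unit lengths and a fixed finite subset of the types.

Petrank (1994) proved the following for some constants $\beta$ and $\varepsilon>0$. Consider 3-dimensional matching instances with $n$ elements, each in at most $\beta$ triples. It is NP-hard to distinguish instances with an exact cover from instances in which every packing misses at least $\varepsilon n$ elements. The same holds for sets of any fixed size $m\ge3$, since we can replace each element of the third coordinate class by $m-2$ copies. We may assume that every element lies in some set.

Each of our three reductions builds a labelled network with $O(n)$ edges and labels from a fixed finite list. It has a *hub* $r$, all other nodes have bounded degree, and each element is represented by a connected subgraph of bounded size. The cost of a circulation is divided among the nodes other than $r$. Each of these nodes has a *quota*, and $\theta$ denotes the sum of the quotas. We verify three statements.

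1. An exact cover yields a circulation of cost $\theta$.
2. In some optimal circulation, every node pays at least its quota.
3. If no node pays more, then this circulation assigns to each element a set containing it, and any two assigned sets are equal or disjoint.

The argument for the third statement is always local. For one element or a pair of elements, it inspects only nodes within constant distance of them in the network without $r$.

These statements imply that $\Gamma$ is hard. Infeasible networks can be recognized by a flow computation and are no-instances. So let the optimum be $\theta+\Delta$. Payments and quotas are multiples of a fixed rational, so only $O(\Delta)$ nodes exceed their quotas. By locality and bounded degrees, the assignment works for all but $O(\Delta)$ elements, and the assigned sets form a packing. Thus $\Delta=0$ in yes-instances and $\Delta=\Omega(n)$ in no-instances.

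Inserting the gadgets multiplies the optimum by a constant and adds a known term of order $O(n)$. A constant relative gap remains. Finally, the lengths are bounded, and subdividing edges makes them 1.

## 4 Gadgets That Force a Flow

**Proposition 3** *If $\mathcal S$ contains a singleton other than $\{0\}$, then $\Gamma$ is in the convex class or is hard.*

**Proof:** By (R1), the integers $y$ with $\{y\}\in\mathcal S$ form a group $d\mathbb Z$ with $d\ge1$. Rule (R3) allows us to translate profiles by multiples of $d$.

Fix a required profile $g$. On any finite set, a sufficiently distant translate of $g$ is affine with slope $c^+$. Reflection and scaling give every nonzero rational slope. Hence (R2) remains true if a rational linear function is added to $f$ or used in its place. In particular,
$$\min S,\ \max S\in d\mathbb Z\qquad\text{for all }S\in\mathcal S. \tag{3}$$
For large $y\in d\mathbb Z$, the minimizers of $g(z)+g(y-z)$ form the integer interval $[z_0,y-z_0]$. By (3), translation and intersection, $\mathcal S$ contains every integer interval with endpoints in $d\mathbb Z$.

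Non-required profiles satisfy the conditions of the convex class for every $d$. Let $g$ now be any required profile. Each breakpoint of $\check g$ is the unique minimizer of some function $g(z)-\lambda z$, so it lies in $d\mathbb Z$.

Suppose that $g(y)>\check g(y)$ for some $y\in d\mathbb Z$. Let $p<y<q$ be the nearest integers at which $g=\check g$. Then $\check g$ is affine on $[p,q]$, say with slope $\lambda$. Both $p$ and $q$ minimize $g(z)-\lambda z$ globally, and no integer between them does. Minimizing over a long interval that ends at $y$ gives a member of $\mathcal S$ with maximum $p$. Thus $p\in d\mathbb Z$, and likewise $q\in d\mathbb Z$. Minimizing over $[p,q]$ and translating gives $\{0,jd\}\in\mathcal S$ for some $j\ge2$.

Consider a network on nodes $s,v,w,t$. Let $sv$ and $wt$ be $\{0,jd\}$-edges, let $sw$ and $vt$ be $[0,(j-1)d]$-edges, and let $vw$ be a $[0,d]$-edge. At cost zero, either all five edges carry 0 or all carry their maximum. Therefore $\{0,md\}\in\mathcal S$ for $m=2j-1\ge3$.

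We reduce from exact cover by $m$-sets. Take a node for each element $v$ and each set $X$. Add $\{d\}$-edges $rv$, $[0,d]$-edges $vX$ for $v\in X$, and $\{0,md\}$-edges $Xr$. Every edge is paid for by an end other than $r$, and all quotas are 0.

An exact cover yields a circulation of cost 0. Conversely, at cost 0 each element sends positive flow to some set $X$. This set emits $md$, so each of its elements sends its entire supply to $X$. The three statements of Section 3.2 follow. ⋄

For Propositions 4–12, we assume:

**(A)** $\mathcal S$ contains no singleton $\{y\}$ with $y\ne0$.

**Proposition 4** *Every $S\in\mathcal S$ has $\min S\le0\le\max S$, and all members of $\mathcal F$ are finite everywhere. If $\nu$ is a non-required profile, then $\operatorname{argmin}_S\nu$ is not a nonzero singleton.*

**Proof:** Suppose that $\min S>0$, and take a required profile $g$. For large $j$ and all $z\in S$, we have $g^{-jS}(z)=g(z+j\min S)$, which is strictly increasing on $S$. Then $\{\min S\}\in\mathcal S$, contrary to (A). Reflection excludes $\max S<0$. In particular, no required type is one-way, so every gadget can carry every flow value.

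Suppose next that $\operatorname{argmin}_S\nu=\{y\}$ with $y\ne0$. By (R4) and reflection, $\mathcal S$ is closed under translation by multiples of $y$. The $|y|$-fold sum of $S$ therefore has a translate $S'\in\mathcal S$ with maximum 0. Then $S'\cap(-S')=\{0\}$ belongs to $\mathcal S$, and so does $\{y\}$. This contradicts (A). ⋄

## 5 Modular Flows and Their Atoms

Some members of $\mathcal S$ contain 0, for example $S-S$. By (R1), there is a smallest such member $Z$, and $Z=-Z$. Let $k\mathbb Z$, with $k\ge0$, be the group generated by $Z$. We work in $\mathbb Z_k=\mathbb Z/k\mathbb Z$, where $\mathbb Z_0=\mathbb Z$.

For $f\in\mathcal F$, let $\bar f(x)$ be the minimum of $f$ on the residue class $x$. These functions form the family $\bar{\mathcal F}$. Their zero sets form the family $\bar{\mathcal S}$ of images $\bar S$ of the sets $S\in\mathcal S$. The purpose of the quotient is that $h=\overline{f_Z}$ vanishes only at 0.

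**Proposition 5** *The labels of a connected network over $\bar{\mathcal F}$ can be replaced, one by one, by members of $\mathcal F$ so that the optimum over $\mathbb Z$ equals the former optimum over $\mathbb Z_k$. The normalized profile of such a network with two terminals belongs to $\bar{\mathcal F}$.*

**Proof:** Only $k\ge1$ needs an argument. Let $f\in\mathcal F$. For large $j$, we have $f^{jZ}(z)\ge\bar f(z)$ for all $z$, with equality for $|z|<k$. Rule (R3) with $N>\max\bar f$ gives a function $f'\in\mathcal F$ with the same two properties. Replace the label $\bar f$ by $f'$.

Reducing a circulation modulo $k$ does not increase its cost. Conversely, every $\mathbb Z_k$-circulation lifts to an integer circulation with all $|z_e|<k$ (Tutte, 1954). To see this, lift it to any integer circulation $y$ using fundamental cycles. Round $y/k$ to an integer circulation $y'$ with $|y'_e-y_e/k|<1$, and take $y-ky'$. This lift has the same cost.

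The same argument with a return edge from $t$ to $s$ proves the second claim. ⋄

Consequently, networks over $\bar{\mathcal F}$ can be used in the reductions, and (R1)–(R3) hold for $\bar{\mathcal F}$ and $\bar{\mathcal S}$. We call the minimal members of $\bar{\mathcal S}$ *modular atoms*. One of them is $\{0\}$.

**Proposition 6** *Every connected network over $\bar{\mathcal F}$ has an optimal circulation in which each value lies in a modular atom.*

**Proof:** The values that an edge $e$ takes in optimal circulations form a member of $\bar{\mathcal S}$. For a bridge, this set is $\{0\}$. Otherwise, it is the set of minimizers of the label of $e$ plus the profile of the rest of the network.

Choose a modular atom $A$ inside this set, and add $f_A$ to the label of $e$. The optimal circulations are now exactly the former ones with $z_e\in A$. Repeat this step for every edge. ⋄

Call a modular atom $A\ne\{0\}$ *primitive* if some $\eta\in\bar{\mathcal F}$ satisfies
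$$\eta(0)=0,\qquad \eta(A)=1,\qquad \eta(B)\ge1\ \text{ for all modular atoms }B\ne\{0\}. \tag{4}$$

**Proposition 7** *If $f\in\bar{\mathcal F}$ and $f(0)>0$, then some primitive atom $A$ has $f(A)<f(0)$.*

**Proof:** Let $\lambda=\max_{x\ne0}(f(0)-f(x))/h(x)$. This maximum is positive, and it is attained because only finitely many $x$ have $f(x)<f(0)$.

The set $Q$ of minimizers of $f+\lambda h$ contains 0 and at least one other point. All its nonzero points satisfy $f(x)<f(0)$. Hence $\operatorname{argmin}_Qf$ avoids 0, and $Q$ contains a nonzero modular atom. Among these atoms, choose $A$ with $h(A)$ smallest. Every modular atom is contained in $Q$ or disjoint from it, so $\eta=h/h(A)+f_Q$ satisfies (4). ⋄

**Proposition 8** *If a primitive atom $A$ has $A\ne-A$, then $\Gamma$ is hard.*

**Proof:** Let $m\ge1$ be minimal with $0\in mA$. Such an $m$ exists, because either the group is finite or, by Proposition 4, $A$ has elements of both signs. Since $0\notin A$ and the atoms $A$ and $-A$ are disjoint, we have $m\ge3$.

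We reduce from exact cover by $m$-sets. Take a node for each element $v$ and each set $X$. Add $A$-edges $rv$, and edges $vX$ labelled $\eta$ for $v\in X$. Each element pays for its incident edges and has quota 1. Sets have quota 0.

Given an exact cover, choose for each of its sets $m$ values in $A$ with sum 0. Send these values from $r$ through the elements of the set. Every element pays 1.

Conversely, take an optimal circulation as in Proposition 6. If $z_{rv}\notin A$, then $v$ pays more than 1. Otherwise, some edge $vX$ carries a nonzero value, and every such edge costs at least 1. So $v$ pays at least 1. Equality implies that its entire supply, a value in $A$, goes to one set. By conservation and the minimality of $m$, this set then receives the supplies of all its $m$ elements. ⋄

The next reduction encodes perfect matchings with forbidden pairs of edges, a source of hardness known from Itai *et al.* (1978). The pairs are enforced by a tree whose edges must carry nonzero flow, much as in the augmentation problems of Frederickson and JáJá (1981).

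**Proposition 9** *$\Gamma$ is hard in each of the following cases.*

*(a) There are a primitive atom $A=-A$ and a set $D\in\bar{\mathcal S}$ that meets $2A$ and avoids 0.*

*(b) $\Gamma$ has a non-required type, and some $A\in\mathcal S$ contains $-a$, $a$ and $2a$, where $a\ge1$, but no integer of absolute value less than $a$.*

**Proof:** In case (a), we work in $\mathbb Z_k$, put $A_0=A$, and take $\eta$ from (4). In case (b), we work in $\mathbb Z$ and put $A_0=\{-a,a\}$, $D=A$ and $\eta(z)=|z|/a$. In both cases, $\eta=1$ on $A_0=-A_0$, and $D$ meets $2A_0\subseteq4A_0$.

*Construction.* We reduce from exact cover by 3-sets. Let $L=9\beta$. For each element $v$, take two nodes and join them by internally disjoint paths $P_{v,X}$ with $4L+1$ edges, one for each set $X\ni v$. Let $H$ be the disjoint union of these graphs. A perfect matching of $H$ *selects* exactly one path for each element. It uses the odd-numbered edges of that path and the even-numbered edges of the others.

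Two paths $P_{v,X}$ and $P_{v',X'}$ with $v\ne v'$ *clash* if $X$ and $X'$ are distinct and intersect. A path has at most $L$ clashes. For each clash, reserve on each of its two paths an edge at one of the positions $3,7,\dots,4L-1$, never reserving an edge twice.

For each clash, add a node $x$, a $D$-edge $rx$, and $A$-edges from $x$ to the four ends of its reserved edges. Every other node of $H$ receives an $A$-edge from $r$. We call the flow on the $A$-edge of a node its *supply*. The $A$-edges and $D$-edges form a spanning tree. Label all edges of $H$ by $\eta$.

A node of $H$ pays for its supply and for half of each incident edge of $H$, and its quota is $1/2$. A clash node pays for its edge from $r$ and has quota 0.

*From a cover to a circulation.* An exact cover gives a perfect matching $J$ that selects no two clashing paths. At a clash node, at most one of the two reserved edges lies in $J$. So two or four of its nodes are matched by unreserved edges. Give these nodes supplies in $A_0$ whose sum lies in $D$.

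By the spacing of the reserved positions, their partners in $J$ are supplied from $r$. Thus no edge of $J$ has both supplies prescribed. Extend the choice so that the ends of every edge of $J$ have opposite supplies in $A_0$, and balance them along that edge. Each edge $rx$ then carries a value in $D$, and the cost is $|J|=\theta$.

*From a circulation to a cover.* Take an optimal circulation, chosen as in Proposition 6 in case (a). A node of $H$ with supply outside $A$ pays more than 1. A node with supply in $A$ has incident edges in $H$ of total cost at least 1. Hence every node pays at least its quota.

Suppose that no node pays more. We claim that each component of $H$ has a perfect matching in which matched nodes have opposite supplies.

In case (a), each node has exactly one incident edge of $H$ with nonzero flow, and these edges form the matching. In case (b), each supply is $a$ or $-a$, and flow in $H$ runs only from nodes of supply $a$ to nodes of supply $-a$. The values $|z_e|/a$ form a fractional perfect matching between these two classes. Its support is bipartite and therefore contains a perfect matching.

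If the matching contained both reserved edges of a clash, then the four supplies would sum to 0. This would give $z_{rx}=0\notin D$. So no two selected paths clash, and the selected sets are pairwise equal or disjoint. ⋄

**Proposition 10** *Suppose that $\Gamma$ is not hard. Then there is at most one modular atom $A\ne\{0\}$. If it exists, then $A=-A$, and $0\notin jA$ for all odd $j$.*

**Proof:** If there is a nonzero modular atom, then there is a primitive one by Proposition 7. Let $A$ be any primitive atom. Proposition 8 gives $A=-A$. We claim that
$$\text{the only modular atom meeting }jA\text{ is }\{0\}\text{ for even }j,\text{ and }A\text{ for odd }j. \tag{5}$$
Let a modular atom $B$ meet $jA$, with $j\ge0$ minimal in its parity class. If $j\ge2$, then $D=B+(j-2)A$ meets $2A$ and avoids 0, so Proposition 9(a) applies. Hence $j\le1$, which proves (5).

It remains to prove uniqueness. Suppose that $B$ is a modular atom other than $\{0\}$ and $A$, and let $f=f_B$. Both $f(0)$ and $f(A)$ are positive. By (R2) and (5), the minimum of $f$ on $2A$ is $f(0)$. Therefore $f^A(0)=f(A)$, and $f^A=f(0)$ on $A$.

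One of $f$ and $f^A$ is thus positive at 0 and at least as large on $A$ as at 0. By (R3) and Proposition 7, there is a primitive atom $A'\ne A$. It also satisfies (5).

Let $d\mathbb Z$ be the preimage in $\mathbb Z$ of the group generated by $A$. By (5), the sums of an even number of elements of $A$ form a subgroup of index 2. So the sums of an odd number of elements are the images of the odd multiples of $d$. Define $d'$ in the same way for $A'$.

The least common multiple of $d$ and $d'$ is an odd multiple of at least one of them, say $d$. Hence $iA\cap jA'\ne\varnothing$ for some odd $i$ and some $j\ge1$. By (5), a modular atom in this intersection equals $A$, and it also equals $\{0\}$ or $A'$. This is a contradiction. ⋄

## 6 The Dichotomy

We now return to integer flows. The next proposition is the only place where narrowness is used.

**Proposition 11** *Suppose that $\mathcal S$ contains a narrow set or that $\Gamma$ contains a non-required type. Then $Z$ is an atom, or $\Gamma$ is hard.*

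**Proof:** Suppose that $Z$ properly contains an atom $A$. By the definition of $Z$, we have $0\notin A$.

Case 1: $\mathcal S$ contains a narrow set $S$. Then $S$ or $S-S$ has the form $\{-l,0,l\}$ and contains $Z$. Thus $l\ne0$ and $A\subseteq\{-l,l\}$. The set $A-A\subseteq\{-2l,0,2l\}$ contains 0, so it contains $Z$ and hence $A$. This is impossible.

Case 2: $\Gamma$ contains a non-required type. By Proposition 4 with $\nu=|z|$, the points of $A$ nearest to 0 are $-a$ and $a$ for some $a\ge1$. By (R4), the set $A+\{-a,a\}$ belongs to $\mathcal S$. It contains 0, so it contains $Z$ and hence $a$. Since $0\notin A$, this means that $2a\in A$. Proposition 9(b) applies. ⋄

**Proposition 12** *If $Z$ is an atom and $\Gamma$ is not hard, then $\Gamma$ is in the zero class or the parity class.*

**Proof:** We first show that every $S\in\mathcal S$ meeting $k\mathbb Z$ contains 0. Let $j\ge0$ be minimal with $S\cap jZ\ne\varnothing$. If $j\ge1$, then $S+(j-1)Z$ meets the atom $Z$ and therefore contains 0. Then $S$ meets $(j-1)Z$, a contradiction. Applying this fact to $S-S'$ shows that two members of $\mathcal S$ intersect whenever their images in $\mathbb Z_k$ do.

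If $\{0\}$ is the only modular atom, then every member of $\mathcal S$ contains 0, and $\Gamma$ is in the zero class.

Otherwise, Proposition 10 gives exactly one further modular atom. It is the image of some member of $\mathcal S$, and hence of any atom $A$ inside that member. If $S\in\mathcal S$ avoids 0, then $\bar S$ avoids 0 and contains $\bar A$. So $S$ meets $A$ and therefore contains it. Taking $S=-A$ gives $A=-A$.

Let $a$ be the smallest positive element of $A$. Together with Proposition 10, we obtain:
$$\text{every }S\in\mathcal S\text{ contains }0\text{ or }a;\qquad 0\notin jA\text{ for odd }j;\qquad a\notin jA\text{ for even }j. \tag{6}$$

Every $f\in\mathcal F$ is constant on $A$, so $f(a)=f(-a)$. By (R2) and (6), its minimum on $2A$ is $f(0)$. Applying (R3) to $f^A$ yields a function $f^\circ\in\mathcal F$ with
$$f^\circ(0)=f(a),\qquad f^\circ(a)=f(0),\qquad f^\circ(z\pm a)\le f(z)\ \text{ for all }z. \tag{7}$$
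Define
$$\mathcal U=\{f\in\mathcal F:f(0)=0,\ f(a)=1\},\qquad u(z)=\inf_{f\in\mathcal U}f(z).$$

We verify (1). The family $\mathcal U$ contains a multiple of $(f_A)^\circ$ and is closed under reflection. Thus $u$ is finite and symmetric, and $u(a)=1$. For $f\in\mathcal U$, (7) gives $f^{\circ\circ}\in\mathcal U$ and $f^{\circ\circ}(2a)=0$. Hence $u(2a)=0$.

For $f_1,f_2\in\mathcal U$, (7) also gives
$$(f_1\,\square\,f_2)(a)\ \ge\ \min_z\{f_1(z)+f_2^\circ(-z)\}.$$
By (6), the minimum on the right is attained at 0 or $a$. The value is 1 at both points. The left side is at most $f_1(a)+f_2(0)=1$, so $f_1\,\square\,f_2\in\mathcal U$. It follows that $u$ is subadditive.

Next we verify (2) for a required profile $g$. If $g(0)=0$, take $\tau=0$. Then either $g(a)=0$ or $g/g(a)\in\mathcal U$, and (2) holds in both cases. If $g(0)>0$, then $g(a)=0$ by (6), and we take $\tau=a$. Now $g^\circ/g(0)\in\mathcal U$, so
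$$g(z)\ge g^\circ(z-a)\ge g(0)\,u(z-a).$$

Finally, let $\nu$ be the profile of a non-required type. If $c^+\ne c^-$, then $\operatorname{argmin}_A\nu$ is $\{a\}$ or $\{-a\}$, contrary to Proposition 4. Thus $\nu(z)=c^+|z|$.

Let $\pm b$, with $b>0$, be the points of $3A$ nearest to 0. By (R4), the set $A+\{-b,b\}\subseteq4A$ belongs to $\mathcal S$. By (6), it contains 0, so $b\in A$ and $b\ge a$. Since $a-2A\subseteq3A$ and $0\in2A$, we obtain $\nu^{2A}(a)=\nu(a)$.

Rule (R3) now provides an $f\in\mathcal F$ with $f\le\nu^{2A}\le\nu$, $f(0)=0$ and $f(a)=\nu(a)$. Hence $\nu\ge\nu(a)u$, which is (2) with $\tau=0$. ⋄

**Theorem 1** *Let $\Gamma$ contain a narrow type, for example any non-required type. If $\Gamma$ belongs to the zero class, the convex class or the parity class, then CPP($\Gamma$) is solvable in polynomial time. Otherwise, there is a constant $\rho>1$ such that approximating CPP($\Gamma$) within the factor $\rho$ is NP-hard, even with unit lengths and a fixed finite subset of $\Gamma$.*

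**Proof:** The first statement is Proposition 2. If (A) fails, the second statement follows from Proposition 3. If (A) holds, then the narrow type is either non-required or has a narrow zero set in $\mathcal S$. Propositions 11 and 12 complete the proof. ⋄

For finite $\Gamma$, the criterion is decidable. Outside the zero class, $d$ can be taken as the greatest common divisor of the breakpoints. Moreover, $a$ must be a zero of any profile with $g(0)>0$. For each such $a$, conditions (1) and (2) form a finite linear system in the $2a$ values of $u$.

## 7 Special Cases and Limits

### 7.1 Extensions of the Undirected and Directed Problems

The *ordinary undirected street* has modes $(1,0,1)$ and $(0,1,1)$ and $c^+=c^-=1$. The *ordinary one-way street* has the single mode $(1,0,1)$ and $c^+=1$.

**Corollary 1** *Let $\Gamma$ contain the ordinary undirected street. If every profile satisfies*
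$$g(0)=\min_{z\text{ even}}g(z)\qquad\text{and}\qquad g(1)=g(-1)=\min_{z\text{ odd}}g(z), \tag{8}$$
*then CPP($\Gamma$) is polynomial. Otherwise, $\Gamma$ is hard.*

**Proof:** The profile $\big||z|-1\big|$ has the narrow zero set $\{-1,1\}$. It excludes the zero class and the convex class, and it forces $a=1$ in the parity class. For $a=1$, the conditions of that class are (8). ⋄

Under (8), the optimum depends only on the unnormalized values $g(0)$ and $g(1)$ of each street. A zigzag street with sufficiently expensive deadheading satisfies (8) and realizes any two such values. One charges $g(0)$ for separate service and $g(1)$ for zigzagging. Thus, unless P = NP, every polynomial extension of the undirected problem by street types reduces street by street to the UCPPZ.

**Corollary 2** *Let $\Gamma$ contain the ordinary one-way street. If all profiles are convex on $\mathbb Z$, then CPP($\Gamma$) is polynomial. Otherwise, $\Gamma$ is hard.*

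**Proof:** The one-way profile has zero set $\{1\}$, is infinite at 0, and has the breakpoint 1. Only the convex class with $d=1$ remains. ⋄

To illustrate this, let $c^{\rm zig}$ and $c^{\rm sep}$ be the costs of zigzag and separate service. A one-way street with modes $(1,0,c^{\rm zig})$ and $(2,0,c^{\rm sep})$ always has a convex profile.

A two-way street with $c^+=c^-$ and modes $(1,0,c^{\rm zig})$, $(0,1,c^{\rm zig})$ and $(1,1,c^{\rm sep})$ has a convex profile exactly when $c^{\rm sep}\le c^{\rm zig}$. Adding this street to the directed problem therefore causes hardness as soon as zigzagging is the cheaper service. Corollary 2 also shows that the mixed problem with unit lengths has no polynomial-time approximation scheme unless P = NP.

### 7.2 Sets without a Narrow Type

**Corollary 3** *If every mode has at most two passes, then the classification of Theorem 1 holds without the assumption of a narrow type.*

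**Proof:** The proof of Theorem 1 applies whenever $\mathcal S$ contains a narrow set. Outside the zero class, some required type has a zero set $S\subseteq\{\pm1,\pm2\}$. If $|S|\le2$, then $S$ is narrow. If $|S|=3$, then $S\cap(-S)$ is narrow.

If $|S|=4$, take the five $S$-edges $sv,sw,vw,vt,wt$. The values $1,-1,-1,2,-2$ show that flow 0 has cost zero. In any flow of cost zero, conservation at $v$ and $w$ forces $z_{sv}\equiv-z_{vw}\equiv-z_{sw}\pmod 3$. The flow value has absolute value at most 4. So the zero set of this gadget lies in $\{-3,0,3\}$ and is narrow. ⋄

For general modes, some assumption is necessary. Let $\sigma_p$ have the modes $(i,0,1)$ and $(0,i,1)$ for $1\le i\le p$, and let $c^+=c^-=1$. Its profile is the distance to $\{\pm1,\dots,\pm p\}$.

The problem CPP($\{\sigma_5\}$) is polynomial. Bridges always carry 0, and the other edges admit a nowhere-zero 6-flow (Seymour, 1981), which can be found in polynomial time (Younger, 1983). Yet $\{\sigma_5\}$ belongs to none of the three classes. The first two are excluded by $g(0)>\check g(0)=0$. In the parity class, (2) would give $u(1-a)=u(2-a)=0$, hence $u(1)=0$ and $u(a)=0$. By Theorem 1, adding any non-required type makes this problem hard.

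For $\sigma_4$, the optimal value can be read off from the bridges if the 5-flow conjecture of Tutte (1954) is true. If the conjecture is false, then deciding whether a nowhere-zero 5-flow exists is NP-complete (Kochol, 1998), and computing the optimal value is NP-hard. Assuming P ≠ NP, classifying this single type would therefore decide the conjecture.

## 8 Conclusions

We have classified the Chinese postman problems with arbitrary service modes and positive linear deadheading costs whenever one narrow street type is available. This includes every such problem that admits non-required streets. Apart from the case of independent streets, and unless P = NP, minimum-cost flows and T-joins account for all polynomial cases. None of the remaining problems has a polynomial-time approximation scheme unless P = NP.

Two questions remain open. The first concerns sets of required types without a narrow member and with modes of three or more passes, where nowhere-zero flows provide further polynomial cases. The second concerns restricted graphs. The windy problem is polynomial on Eulerian graphs (Win, 1989), and our reductions do not preserve planarity, so a classification for planar street networks would need additional arguments.
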